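# Packing Erroneous Cycles in Minor-Free Graphs: Near-Optimal Integral Multiflows with Constant Additive Overload

Claude

*Autonomous unpublished manuscript*

**Abstract**

In correlation clustering, a cycle with exactly one ⟨−⟩ edge forces a mistake, so a packing of such *erroneous cycles* certifies a lower bound on the optimum. These packings are multicommodity flows in the graph of ⟨+⟩ edges. Fractional packings attain the standard linear-programming bound, but integral packings can be polynomially smaller even when that graph is planar. We show that if the graph excludes a fixed minor, adding a constant to every edge capacity recovers almost all of this loss.

For every $r$ and $\varepsilon$ there is a constant $B=(r/\varepsilon)^{O(r)}$ with the following property. Every fractional multiflow in an undirected $K_{r,r}$-minor-free graph can be rounded to an integral multiflow that keeps a $1-\varepsilon$ fraction of the total value and raises each edge load by at most $B$. The demand pairs are arbitrary, and the rounding takes deterministic polynomial time for fixed $r$ and $\varepsilon$. Hence maximum integral multiflow in these graphs has a $(1-\varepsilon)$-approximation once all edge capacities exceed a constant depending only on $r$ and $\varepsilon$. Randomized rounding needs capacities of order $\log n$. For correlation clustering with integer weights and a minor-free positive graph, cycle packings with a bounded denominator come within a factor $1-\varepsilon$ of the linear program.

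## 1 Introduction

Correlation clustering groups objects according to pairwise judgments of similarity. The judgments are the weighted edges of a graph, each labelled ⟨+⟩ or ⟨−⟩. A clustering pays for the ⟨+⟩ edges it cuts and the ⟨−⟩ edges it leaves uncut. Bansal, Blum, and Chawla [4] introduced the problem. On unweighted complete graphs they bounded the optimum from below by counting edge-disjoint triangles with exactly one ⟨−⟩ edge.

Demaine, Emanuel, Fiat, and Immorlica [12] treated general weighted graphs, where triangles no longer suffice. They rounded a linear program to obtain an $O(\log n)$ approximation, and an $O(r^3)$ approximation for $K_{r,r}$-minor-free graphs. They also suggested that a count of *erroneous cycles*, which have exactly one ⟨−⟩ edge and any length, might take the place of the linear program. We ask how much such a count loses.

An erroneous cycle is a negative edge together with a positive path between its ends. Packing these cycles is therefore the *maximum integral multiflow* problem, which includes maximum edge-disjoint paths. The linear program of [12] has the value of the fractional version. With unit capacities, the integral and fractional optima can differ by a factor $\Omega(\sqrt n)$ in a planar graph [15]. With capacities $\Omega(\varepsilon^{-2}\log n)$, they differ by at most a factor $1+\varepsilon$ in every graph [21]. Between these extremes, constant capacities give a constant factor in planar graphs [8, 23]. We prove that constant capacities already give a factor $1+\varepsilon$, in planar graphs and in every other proper minor-closed class.

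### 1.1 Our Contributions

For a multiflow $f$, let $|f|$ be its total value, $f_i$ the amount it sends for demand $i$, and $\ell_f(e)$ its load on edge $e$.

**Theorem 1.1** *For every integer $r\ge2$ and every $\varepsilon\in(0,1)$ there is an integer $B=B(r,\varepsilon)=(r/\varepsilon)^{O(r)}$ such that the following holds. For every fractional multiflow $f$ in an undirected $K_{r,r}$-minor-free graph, there is an integral multiflow $g$ with*

$$|g|\ge(1-\varepsilon)|f|,\qquad g_i\le\lceil f_i\rceil\ \text{ for every demand } i,\qquad \ell_g(e)\le \ell_f(e)+B\ \text{ for every edge } e.$$

*For fixed $r$ and $\varepsilon$, it can be found in deterministic polynomial time.*

The error is additive, and it does not depend on the size of the graph, the number of demands, or the loads. A guarantee of constant *congestion* multiplies the capacities by a constant, so it costs a constant factor however large they are. An additive error becomes negligible as the capacities grow.

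**Corollary 1.2** *Fix $r$ and $\varepsilon$. In $K_{r,r}$-minor-free graphs whose edge capacities are all at least $B/\varepsilon$, one can find in polynomial time a feasible integral multiflow of value at least $1-2\varepsilon$ times the fractional optimum. Each demand may have any integer upper bound, including 1.*

For correlation clustering, let $\mathrm{LP}$ denote the value of the linear program of [12].

**Corollary 1.3** *Suppose the weights $c_e$ are positive integers and the positive edges form a $K_{r,r}$-minor-free graph. Let $q$ be a positive integer with $qc_e\ge B/\varepsilon$ for every positive edge $e$. Then there is a list of at least $(1-2\varepsilon)\,q\cdot\mathrm{LP}$ erroneous cycles that uses each edge $e$ at most $qc_e$ times.*

The negative edges are unrestricted. The choice $q=\lceil B/\varepsilon\rceil$ works for all integer weights, and $q=1$ works when the positive weights are large.

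Section 5 extends the theorem to unsplittable demands of different sizes. It also explains why the theorem holds in a minor-closed class only if the class excludes some graph. Table 1 compares our result with earlier ones.

| Supply graph | Fraction of the fractional optimum | Sufficient minimum capacity |
|---|---|---|
| General [21] | $1-\varepsilon$ | $O(\varepsilon^{-2}\log n)$ |
| General [10] | $1/\mathrm{polylog}\,n$ | 2 |
| Tree [19] | $1-\varepsilon$ | $O(1/\varepsilon)$ |
| Bounded treewidth [9, 13] | constant | 1 |
| Planar [8, 23] | constant | 2 |
| Bounded clique-sums of bounded-genus graphs [9] | constant | constant |
| **$K_{r,r}$-minor-free (this paper)** | $1-\varepsilon$ | $(r/\varepsilon)^{O(r)}$ |

Table 1: Integral versus fractional maximum multiflow.

### 1.2 Related Work

The closest result in its conclusion is that of Könemann, Parekh, and Pritchard [19], who round multiflows in trees with constant additive overload. Additive guarantees are also known for outerplanar graphs [2] and for instances in which the supply and demand edges together form a planar graph [1]. Instances of the latter kind have a constant integrality gap as well [14, 16]. We know of no published analogue of Corollary 1.2 for planar graphs with arbitrary demands.

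The closest work in its setting is that of Chekuri, Naves, and Shepherd [9]. They asked whether every proper minor-closed class has a constant integrality gap with constant congestion, and identified vortices as the obstacle. Theorem 1.1 implies this property, with congestion depending on the class. We do not address their sharper conjecture that congestion 2 suffices.

Our proof uses neither surface embeddings nor the graph minor structure theorem. It borrows the following ideas.

- Repeating a cutting procedure $r$ times to expose a $K_{r,r}$ minor is the method of Klein, Plotkin, and Rao [18].
- Chekuri, Khanna, and Shepherd [7, 8] remove regions that hold much flow relative to their boundary, cluster terminals along a spanning tree, and route well-linked terminals through a crossbar. We use all three steps.
- Densely intersecting path systems replace grid minors in the work of Reed and Wood [22], and appear as the cobwebs of Marx, Pilipczuk, and Węgrzycki [20].
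- We select demands by iterated rounding in the style of [5, 17].

The new steps are Lemmas 3.2 and 3.6. They make the crossbars, and the detours to them, cost an arbitrarily small fraction of the load on every edge.

### 1.3 Paper Structure

Section 2 defines the problems. Section 3 decomposes a fractional multiflow into bundles that behave like single commodities. Section 4 rounds the bundles and proves Theorem 1.1. Section 5 derives the applications, and Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Problem Definition

We are given an undirected graph $G$ and a list of *demands* $\{s_i,t_i\}$ with $s_i\ne t_i$. A *multiflow* is a finite list of paths with positive rational weights, each assigned to a demand whose ends it joins. It is *integral* if all weights are integers. Its *value* is the total weight, and its *load* on an edge is the total weight of the paths through that edge.

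In the maximum multiflow problem, edge $e$ has a capacity $c_e$ and demand $i$ has a bound $d_i\in\mathbb N\cup\{\infty\}$. We maximize $|f|$ subject to $\ell_f(e)\le c_e$ and $f_i\le d_i$. An optimal fractional solution with polynomially many paths can be computed in polynomial time.

### 2.2 Notation

In Sections 3 and 4, the graph $G$ is $K_{r,r}$-minor-free, and

$$K=\lceil 14r/\varepsilon\rceil,\qquad \eta=1/K.$$

A vertex set is *connected* if it induces a connected subgraph. For $U\subseteq R\subseteq V(G)$, let $\partial_RU$ be the set of edges between $U$ and $R\setminus U$. Functions on vertices or edges extend to sets by summation. "Disjoint" means vertex-disjoint.

A *family* $\mathcal F$ is a finite list of connected subgraphs, called *members*, with positive weights $w_P$. A single vertex is allowed as a member. We write:

- $w(\mathcal F)$ for the total weight;
- $V(\mathcal F)$ for the union of the members' vertex sets;
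- $\ell_{\mathcal F}(e)$ for the weight of the members containing the edge $e$;
- $w_{\mathcal F}(U)$ for the weight of the members lying entirely inside $U$.

We change families in three ways. We may discard a member. We may *split* it into copies of the same total weight. We may also attach a *tail*, which is a path starting at a vertex of the member. A family obtained by these operations is a *descendant* of $\mathcal F$.

An *anchor* of a family is a nonempty connected set that is disjoint from every member and adjacent to every member.

To *send a family to a set $D$* is to solve the following single-commodity flow problem. The source has an arc of capacity $w_P$ to a node for each member $P$. That node has arcs of infinite capacity to the vertices of $P$. The edges of the graph have specified capacities, and $D$ is the sink. Decomposing a flow into paths splits the sent part of each member into copies, each with one path to $D$.

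## 3 Decomposing a Fractional Multiflow

If all flow paths pass through one vertex, we can route the terminals to that vertex as a single commodity and pair them up there. A single-commodity flow can be made integral with additive error 1. Our goal is to split the multiflow into *bundles*, each with a *hub* that plays the role of this vertex. Each edge must see a bounded number of bundles, and the hubs must use only a small fraction of its load.

### 3.1 Peeling

**Lemma 3.1** *Let $\mathcal F$ be a family inside a vertex set $X$, and let $c\ge\ell_{\mathcal F}$ be edge capacities. Then $X$ can be partitioned into pieces with the following properties.*

*(a) The edges between different pieces have total capacity at most $\eta\,w(\mathcal F)$.*

*(b) Each piece $S$ comes with a vertex $v\in S$ and a set $A\subseteq X\setminus S$. The set $A$ is either empty, or connected and adjacent to $v$. With $R=S\cup A$,*

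$$w_{\mathcal F}(U)\le K\,c(\partial_RU)\qquad\text{for all }U\subseteq S\setminus\{v\}.\tag{1}$$

**Proof:** Let $R$ be the vertex set of a component of $G[X]$. Call a nonempty set $S\subseteq R$ *heavy* if $R\setminus S$ is connected or empty and $w_{\mathcal F}(S)\ge K\,c(\partial_RS)$. The set $R$ is heavy, and we start with $S=R$.

Given a heavy set $S$, put $A=R\setminus S$. Choose $v\in S$ adjacent to $A$, or arbitrarily if $A$ is empty. Suppose that some $U$ violates (1). Let $C$ be the component of $G[R\setminus U]$ containing the connected set $A\cup\{v\}$, and put $S'=R\setminus C$. Then $U\subseteq S'\subseteq S\setminus\{v\}$ and $\partial_RS'\subseteq\partial_RU$. So $S'$ is a smaller heavy set, and we replace $S$ by it.

When (1) holds, make $S$ a piece, delete it from $X$, and repeat. An edge between two pieces belongs to $\partial_RS$ for the earlier piece $S$. Since $c(\partial_RS)\le\eta\,w_{\mathcal F}(S)$ and the pieces are disjoint, (a) follows. □

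By (a), the members that lie inside no piece weigh at most $\eta\,w(\mathcal F)$ in total. By the max-flow min-cut theorem, (1) holds exactly when all members inside $S$ can be sent to $A\cup\{v\}$ in $G[R]$ with capacities $Kc$. One flow computation therefore verifies (1) or finds a violating set.

### 3.2 Sweeping

Sending all members of a piece to $A\cup\{v\}$ can multiply the load by $K+1$, which is too much. We instead move the target through the piece and collect a few members at each position. Tails for different positions will use different edges.

**Lemma 3.2** *Every family $\mathcal F$ inside a set $X$ has a descendant inside $X$, partitioned into groups, such that:*

*(a) its weight is at least $(1-2\eta)w(\mathcal F)$;*

*(b) the attached tails have total load at most $\eta\,\ell_{\mathcal F}(e)$ on every edge $e$;*

*(c) every vertex belongs to $V(\mathcal G)$ for at most $K^3+2$ groups $\mathcal G$;*

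*(d) every group has either a vertex common to all its members or an anchor contained in $X$.*

**Proof:** Apply Lemma 3.1 with $c=\ell_{\mathcal F}$, and discard the members that lie inside no piece. Process each piece $S$, with its $v$, $A$, and $R$, as follows.

**Algorithm Sweep**

1. The members inside $S$ that contain $v$ form one group. Declare the other members inside $S$ *live*, and set $D=A\cup\{v\}$.
2. Begin a *phase* with $Z=D$ and the zero flow.
3. Using augmenting paths, extend the flow to a maximum flow sending the live members to $D$. Only edges of $G[R]$ with an end in $Z$ may be used, with capacities $\eta c$.
4. Look for a vertex $u\in R\setminus Z$ adjacent to $Z$ such that every live member containing $u$ is fully sent. If there is one, add it to $Z$ and return to Step 3.
5. Stop each flow path just before it first enters $D$, and attach it as a tail to its copy of a member. These copies form a new group and are no longer live. Set $D=Z$.
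6. If the live weight exceeds $\eta\,w_{\mathcal F}(S)$, return to Step 2. Otherwise discard the live members.

**Anchors.** An augmenting path never decreases the flow on an arc leaving the source. So throughout a phase, every live member that meets $Z$ is fully sent. The members that remain live after the phase are therefore disjoint from the next set $D$. The set $Z$ is always connected. Hence the set $D$ with which a phase begins is an anchor of the group it produces. This proves (d).

**Load and weight.** Every edge of a tail has an end in $Z$ and no end in $D$. In all later phases it has an end in $D$. Each edge thus carries tails from at most one phase. The tails lie inside $S$, so different pieces do not interfere, and (b) follows. Step 6 discards at most $\eta\,w(\mathcal F)$ over all pieces, which gives (a).

**Number of phases.** At the end of a phase, let $U_0$ be the set of graph vertices reachable from the source in the residual network. It avoids $D$, and it contains every vertex of every live member that is not fully sent. Since Step 4 no longer applies, it contains every vertex of $R\setminus Z$ adjacent to $Z$.

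Put $U=U_0\cup(R\setminus Z)$, a subset of $S\setminus\{v\}$. An edge of $\partial_RU$ has one end in $Z\setminus U_0$, so it is usable. Its other end lies in $U_0$, by the previous paragraph. The edge therefore belongs to the minimum cut. Let $\lambda$ be the weight that remains live after the phase. All of it lies inside $U$, so by (1) the value of the flow is at least

$$\eta\,c(\partial_RU)\ \ge\ \eta^2w_{\mathcal F}(U)\ \ge\ \eta^2\lambda .$$

Every phase except the last thus collects weight more than $\eta^3w_{\mathcal F}(S)$. There are at most $K^3+1$ phases, and (c) follows. □

**Lemma 3.3** *Every family $\mathcal F$ in $G$ has a descendant, partitioned into groups, such that:*

*(a) its weight is at least $(1-2r\eta)w(\mathcal F)$;*

*(b) the attached tails have total load at most $2r\eta\,\ell_{\mathcal F}$;*

*(c) every vertex belongs to $V(\mathcal G)$ for at most $N=(K^3+2)^r$ groups $\mathcal G$;*

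*(d) no group has $r$ pairwise disjoint members.*

**Proof:** Start with the single group $\mathcal F$ and perform $r$ rounds. In each round, apply Lemma 3.2 separately to every current group $\mathcal G$, with $X=V(\mathcal G)$.

Properties (a) and (c) are immediate. The tails of a round have load at most $\eta$ times the total load before that round. All tails together thus have load at most $((1+\eta)^r-1)\ell_{\mathcal F}\le2r\eta\,\ell_{\mathcal F}$.

For (d), consider a final group and the groups it came from, one per round. If one of them has a common vertex, so does the final group. Otherwise they have anchors $D_1,\dots,D_r$. All rounds after round $j$ take place within the vertex set of the $j$th group, which avoids $D_j$. So the anchors are pairwise disjoint, and each is an anchor of the final group. Together with $r$ disjoint members, they would form a $K_{r,r}$ minor. □

### 3.3 Hubs

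**Definition 3.4** Let $Q$ be a connected set, $\mu$ a nonnegative function on $Q$, and $h$ a capacity function on its edges. We call $Q$ a *hub for $\mu$ with capacities $h$* if there are nonempty sets $T_1,\dots,T_r\subseteq Q$ such that:

- (H1) $\min\{\mu(U),\mu(Q\setminus U)\}\le h(\partial_QU)$ for every $U\subseteq Q$;
- (H2) $\mu(U)\le h(\partial_QU)$ whenever $U\subseteq Q$ is disjoint from some $T_j$;
- (H3) $G[Q]$ does not have $r$ disjoint connected subgraphs that each meet all of $T_1,\dots,T_r$.

A family is *rooted* if each member has a distinguished vertex, its *root*, which its copies inherit. The *root measure* assigns to each vertex the weight of the members rooted there. We first build hubs whose capacities are a large multiple of the load.

**Lemma 3.5** *Let $\mathcal F$ be a rooted family inside $X$, and let $c\ge\ell_{\mathcal F}$. There are a partition of $X$ into parts and a descendant of $\mathcal F$ such that:*

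*(a) the descendant has weight at least $(1-2r\eta)w(\mathcal F)$, and each of its members lies inside one part;*

*(b) the edges between different parts have total $c$-capacity at most $2r\eta\,w(\mathcal F)$;*

*(c) every part that contains a member is a hub for the root measure of its members, with capacities $K(K+1)^rc$.*

**Proof:** Start with the single part $X$ and perform $r$ rounds. Before round $j$, the load is at most $c_j=(K+1)^{j-1}c$. Apply Lemma 3.1 to each part with capacities $c_j$. The pieces become the new parts, and we discard the members that cross between them.

In each piece $S$, send all its members to $A\cup\{v\}$ with capacities $Kc_j$. Stop each flow path when it first reaches that set, remove its last vertex if that vertex is in $A$, and attach the path as a tail. The members stay inside $S$, and the load is now at most $c_{j+1}$. If $A$ is empty, all these members contain $v$. Otherwise $A$ is an anchor for them, because $v$ is adjacent to $A$. Each round cuts capacity at most $\eta\,w(\mathcal F)$ and discards at most the same weight.

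Let $Q_0$ be a part after round $r$ whose members have weight $\sigma>0$. If $A$ was empty for one of the pieces containing $Q_0$, these members have a common vertex $v$, and we put $T_j=\{v\}$ for all $j$. Otherwise we have $r$ disjoint anchors outside $Q_0$, and we let $T_j$ be the set of vertices of $Q_0$ adjacent to the $j$th anchor. In both cases every member meets every $T_j$, and (H3) holds in $Q_0$. In the second case this is because $G$ has no $K_{r,r}$ minor.

Put $c^*=(K+1)^rc$ and refine $Q_0$ as follows. Suppose a current part $Q\subseteq Q_0$ has a subset $U$ with $c^*(\partial_QU)\le\eta\sigma$ such that both $U$ and $Q\setminus U$ contain a member. Split $Q$ along this cut and discard the members crossing it. Repeat while possible. Every resulting part contains a member, so by (H3) there are fewer than $r$ splits. They cut and discard at most $r\eta\sigma$. This proves (a) and (b).

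Finally, replace each part by its connected components. Let $Q$ be a component containing members, let $\mu$ be their root measure, and intersect each $T_j$ with $Q$. These sets remain nonempty, and (H3) is inherited.

If $U\subseteq Q$ contains no entire member, then every member rooted in $U$ crosses $\partial_QU$, so $\mu(U)\le c^*(\partial_QU)$. This gives (H2). It also gives (H1), unless both $U$ and $Q\setminus U$ contain members. In that case $c^*(\partial_QU)>\eta\sigma$, because no further split was possible. Then $\mu(Q)\le\sigma<Kc^*(\partial_QU)$, and (H1) holds again. □

To make the hubs cheap, we build them from short segments of the members. The danger is that this creates too many hubs. Property (d) of Lemma 3.3 rules that out. Put

$$L=640\,r^3K^2(K+1)^r,\qquad M=rKL(L+1).$$

**Lemma 3.6** *Let $\mathcal G$ be a family with no $r$ pairwise disjoint members. After splitting members, discarding weight at most $(2r+1)\eta\,w(\mathcal G)$, and choosing roots, we can partition $\mathcal G$ into at most $M$ bundles with the following property. Each bundle has a hub for its root measure, with capacities*

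$$h=\frac{\eta\,\ell_{\mathcal G}}{320\,r^3},$$

*and these hubs are disjoint subsets of $V(\mathcal G)$.*

**Proof:** Let $m=w(\mathcal G)$. For a vertex set or subgraph $Y$, let $a(Y)$ be the weight of the members of $\mathcal G$ that meet $Y$. This function always refers to the original family $\mathcal G$.

Call a member $P$ *thin* if $a(P)<\eta m/r$. A maximal collection of disjoint thin members has fewer than $r$ elements, and every thin member meets one of them. So the thin members weigh less than $\eta m$ in total, and we discard them.

**Segments.** For each remaining member $P$, let $x_0,x_1,\dots$ be a closed walk around a spanning tree of $P$ that traverses each tree edge twice. For $0\le j\le L$, let $p_j$ be the least index $p$ with

$$a(\{x_0,\dots,x_p\})\ge j\,a(P)/L .$$

For $1\le j\le L$, the $j$th *segment* of $P$ is the subgraph traced from $x_{p_{j-1}}$ to $x_{p_j}$. It may be a single vertex. The vertices before position $p_{j-1}$ meet weight at most $(j-1)a(P)/L$. So every segment $Y$ satisfies

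$$a(Y)\ \ge\ \frac{a(P)}L\ \ge\ \frac{\eta m}{rL}.\tag{2}$$

Give each segment of $P$ weight $w_P/L$, and root it at any of its vertices. Each edge of $P$ lies in at most two segments. The family of segments thus has weight at most $m$ and load at most $c=2\ell_{\mathcal G}/L$.

**Bundles.** Apply Lemma 3.5 to the segments, with $X=V(\mathcal G)$ and this $c$. For each surviving copy of a segment of $P$, create a copy of $P$ with the same weight and root. The copies whose roots lie in the same part form a bundle. We lose weight at most $2r\eta m$ in this step. The part is a hub for its bundle, with capacities $K(K+1)^rc=h$.

**Number of bundles.** Let $F$ be the set of edges between different parts. Lemma 3.5(b) gives $\ell_{\mathcal G}(F)\le r\eta Lm\le Lm$. A connected subgraph that meets $t$ parts has at least $t-1$ edges in $F$. Summing over the members of $\mathcal G$,

$$\sum_{\text{parts }Q}a(Q)\ \le\ m+\ell_{\mathcal G}(F)\ \le\ (L+1)m .$$

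Every hub contains a whole segment, so by (2) it contributes at least $\eta m/(rL)$ to this sum. Hence there are at most $M$ hubs. □

## 4 Rounding

### 4.1 Routing Inside a Hub

We first show that a hub can join its incoming paths in any prescribed way. A constant-factor loss is harmless here, because the capacities of the hub are small.

**Lemma 4.1** *Let $Q$ be connected, with integer edge capacities $z\ge1$ and nonempty sets $T_1,\dots,T_r$ satisfying (H3). Place an even number of ports on $Q$, with $p(u)$ ports at vertex $u$. Suppose that (H1) and (H2) hold with $p$ and $z$ in place of $\mu$ and $h$. Then for every pairing of the ports, there are paths in $G[Q]$ joining the pairs with total load at most $160r^3z$.*

**Proof:** Let $k$ be the number of ports. If $k<80r^2$, any paths will do, so assume $k\ge80r^2$.

By (H2) and flow integrality, for each $j$ there are paths from all ports to $T_j$ with load at most $z$. The union of the $r$ paths from a port is its *spider*. All spiders together have load at most $rz$. Let $J$ be the graph on the ports in which two ports are adjacent when their spiders share a vertex. By (H3), $J$ has no independent set of size $r$.

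While some component of $J$ can be disconnected by deleting at most $k/(4r)$ vertices, delete them. Each step increases the number of components, which stays below $r$. So at least $3k/4$ vertices survive, and the largest component $J'$ has at least $3k/(4r)$ vertices. By Menger's theorem, any two nonadjacent vertices of $J'$ are joined in $J'$ by more than $k/(4r)$ internally disjoint paths.

Put $t=\lfloor k/(80r^2)\rfloor$, so that $t\ge k/(160r^2)$. Any $t$ or fewer disjoint pairs of vertices of $J'$ can be joined by disjoint paths with at most $8r$ inner vertices each. To see this, choose the paths one at a time, using an edge for an adjacent pair. At most $t(8r+2)\le k/(8r)$ vertices are ever reserved as ends or used by earlier paths. For a nonadjacent pair, more than $k/(8r)$ internally disjoint paths avoid these vertices internally. One of them has at most $8r$ inner vertices.

Divide the given pairs into at most $80r^2$ batches of at most $t$ pairs. For each batch, choose as many vertices of $J'$ as the batch has ports. The two sets of ports have the same size, so their counts in any $U\subseteq Q$ differ by at most $\min\{p(U),p(Q\setminus U)\}$. By (H1), they can be matched by paths of load at most $z$.

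This transfers the pairing of the batch to vertices of $J'$, which we join by disjoint paths in $J'$. The spiders along each such path form a connected subgraph of $G[Q]$, and each spider serves at most one pair of the batch. A batch therefore has load at most $(r+1)z$. The total is at most $80r^2(r+1)z\le160r^3z$. □

### 4.2 Rounding the Bundles

Set

$$B=NM\,(4K+4+320r^3)=(r/\varepsilon)^{O(r)} .$$

**Lemma 4.2** *Let $f$ be a multiflow in $G$ whose path weights are all less than 1. There is an integral multiflow $g$ with $|g|\ge(1-9r\eta)|f|$, with $g_i\le\lceil f_i\rceil$ for all $i$, and with $\ell_g\le(1+5r\eta)\ell_f+B$.*

**Proof:** We use the following algorithm, whose last three steps are specified below.

**Algorithm Route**

1. Apply Lemma 3.3 to the paths of $f$, and then Lemma 3.6 to each group.
2. Divide the terminals of each bundle into blocks.
3. Select an integral set of members that respects the demands and, approximately, the blocks.
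4. Route the selected members of each bundle.

Each member $P$ of a bundle descends from a path of $f$, its *base path*, and inherits the demand of that path. It has two *ends*, located at the terminals of the demand, each of weight $w_P<1$.

For a bundle $\mathcal B$ with hub $Q$, put $W=V(\mathcal B)\cup Q$. This set is connected, because every member has its root in $Q$. Every edge lies in $G[W]$ for at most $NM$ bundles. Call $\mathcal B$ *small* if $w(\mathcal B)<K$, and *large* otherwise.

**Blocks.** All ends of a small bundle form one block. For a large bundle, walk around a spanning tree of $G[W]$ and list the ends in the order in which their vertices are first visited. Cut the list into consecutive blocks, each of weight between $K$ and $2K+1$. Associate with each block the part of the walk from its first end to its last. Each edge lies in at most two of these subwalks.

**Selection.** Let $w_\beta$ be the weight of block $\beta$, and let $a_{\beta P}$ be the number of ends of $P$ in $\beta$. Consider the linear program

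$$\begin{array}{lll}
\text{maximize}&\sum_Py_P\\[2pt]
\text{subject to}&\sum_{P\text{ of demand }i}\,y_P\le\lceil f_i\rceil&\text{for every demand }i,\\[2pt]
&\sum_Pa_{\beta P}\,y_P\le w_\beta&\text{for every block }\beta,\\[2pt]
&0\le y_P\le1&\text{for every member }P\text{ of every bundle.}
\end{array}$$The point $y_P=w_P$ is feasible. Take an optimal vertex, permanently fix its integral variables, and let $\Phi$ be the set of fractional ones.

If $\Phi$ is nonempty, it is determined by $|\Phi|$ linearly independent tight demand or block constraints. A tight demand constraint that involves $\Phi$ involves at least two of its variables, and different demands involve different variables. So at least $|\Phi|/2$ block constraints involve $\Phi$. Their coefficients on $\Phi$ sum to at most $2|\Phi|$. One of them therefore has coefficient sum at most 4 on $\Phi$. Drop it, solve again, and repeat.

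The objective never decreases. We end with a set of selected members whose number is at least the total weight of the bundles. It satisfies every demand constraint, and each block $\beta$ contains fewer than $w_\beta+4$ selected ends.

For each block of a large bundle, deselect at most four members so that the number $n_\beta$ of selected ends is at most $w_\beta$. There are at most $2|f|/K$ such blocks. The number of members still selected is at least

$$\bigl(1-2r\eta-(2r+1)\eta-8\eta\bigr)|f|\ \ge\ (1-9r\eta)|f| .$$

**Small bundles.** A small bundle has fewer than $K+2$ selected members. Route them along their base paths. This puts load at most $K+2$ on the edges of $G[W]$.

**Large bundles.** Let $\mathcal B$ be a large bundle from a group $\mathcal G$, with hub $Q$, root measure $\mu$, and $k$ selected members. Write $\ell_{\mathcal B}=\ell^0+\ell^1$, where $\ell^0$ is the load of the base paths. We move one unit from each of the $2k$ selected ends into $Q$, in three fractional steps.

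First, in each block $\beta$, redistribute the $n_\beta$ units over all ends of the block in proportion to their weights. An end of $P$ receives at most $w_P$, since $n_\beta\le w_\beta$. Routing within the subwalks of the blocks gives load at most $2(2K+1)$.

Second, move the amount at each end of $P$ to the root of $P$. For this, fix a shortest path in $P$ from the base path to the root. Both ends follow the base path to the start of that path and then follow it to the root. Together they use each edge of the base path at most once, and each other edge of $P$ at most twice. The load is at most $\ell^0+2\ell^1$. We arrive at a measure $\nu\le2\mu$ on $Q$ with $\nu(Q)=2k$.

Third, root a spanning tree of $G[Q]$. From each subtree, send the fractional part of its $\nu$-mass to its parent. This turns $\nu$ into a nonnegative integer vector $p$ and moves less than one unit along each tree edge. In particular,

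$$p(U)\le2\mu(U)+|\partial_QU|\qquad\text{for every }U\subseteq Q.\tag{3}$$

The three steps form a single-commodity flow with integral supplies and demands. Round its load bounds up to integers and apply flow integrality. We obtain $2k$ paths in $G[W]$, one from each selected end, with exactly $p(u)$ of them ending at each vertex $u\in Q$. Their load is at most

$$\ell^0+2\ell^1+4K+4 .$$

Regard the last vertices of these paths as ports, and pair the two ports of each selected member. By (3), Lemma 4.1 applies with $z=\lceil2h\rceil+1$. It joins the pairs inside $G[Q]$ with load at most

$$160r^3(2h+2)=\eta\,\ell_{\mathcal G}+320r^3 .$$

Each selected member now has a walk between its terminals, which we shorten to a path.

**Overall load.** Fix an edge and sum over all bundles.

- The terms $\ell^0$ sum to at most $\ell_f$.
- The terms $2\ell^1$ sum to at most $4r\eta\,\ell_f$, by Lemma 3.3(b).
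- The hubs of a group are disjoint, so each term $\eta\,\ell_{\mathcal G}$ occurs at most once. These terms sum to at most $\eta(1+2r\eta)\ell_f\le r\eta\,\ell_f$.
- The constant terms sum to at most $NM(4K+4+320r^3)=B$.

The total is at most $(1+5r\eta)\ell_f+B$. □

**Proof of Theorem 1.1:** Divide all path weights of $f$ by $1+5r\eta$. Keep the integer part of each resulting weight, and apply Lemma 4.2 to the fractional parts. The combined multiflow is integral, has load at most $\ell_f+B$, and sends at most $\lceil f_i\rceil$ for demand $i$. Its value is at least

$$\frac{1-9r\eta}{1+5r\eta}\,|f|\ \ge\ (1-14r\eta)|f|\ \ge\ (1-\varepsilon)|f| .$$

It remains to check the running time. Peeling and sweeping use polynomially many maximum-flow computations. The splits in Lemma 3.5 are found by computing minimum cuts between pairs of disjoint members. For fixed $r$ and $\varepsilon$, each member passes through a bounded number of stages that split it, so the families have polynomial size. The common denominator of the weights is multiplied by $K$ or $L$ a bounded number of times.

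The selection step solves polynomially many linear programs. Each member is selected at most once, so there are polynomially many ports. Lemma 4.1 uses only flows, minimum cuts, and shortest paths. □

## 5 Use of the Rounding Theorem

### 5.1 When Capacities Are Large

**Proof of Corollary 1.2:** Multiply an optimal fractional solution by $1-\varepsilon$ and apply Theorem 1.1. The load on $e$ is at most $(1-\varepsilon)c_e+B\le c_e$. The demand bounds hold because they are integers. The value is at least $(1-\varepsilon)^2$ times the fractional optimum. □

For planar graphs we may take $r=3$, so capacities polynomial in $1/\varepsilon$ suffice.

### 5.2 As a Lower Bound for Correlation Clustering

The linear program of [12] minimizes

$$\sum_{e\in E^{\langle+\rangle}}c_ex_e+\sum_{e\in E^{\langle-\rangle}}c_e(1-x_e)$$

over pseudometrics $x$ with values in $[0,1]$. Its relation to erroneous cycles is standard; see [6, 12]. We include the short argument.

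**Proof of Corollary 1.3:** Given a feasible $x$, put $y_e=x_e$ on positive edges and $y_e=1-x_e$ on negative edges. By the triangle inequality, every erroneous cycle has $y$-length at least 1.

Conversely, suppose that $y\ge0$ has this property. Let $x_{uv}$ be the $y$-distance from $u$ to $v$ along positive edges, truncated at 1. Then $x$ is feasible and costs at most $\sum_ec_ey_e$. By duality, $\mathrm{LP}$ equals the maximum value of a fractional packing of erroneous cycles.

Such a packing is a multiflow in the positive graph, in which each negative edge $e$ is a demand with bound $c_e$. Multiply all weights by $q$ and apply Corollary 1.2. □

Conroy and Filtser [11] construct padded decompositions with parameter $O(\log r)$ for graphs excluding a minor of order $O(r)$. Using these in the rounding of [12] gives $\mathrm{OPT}\le O(\log r)\cdot\mathrm{LP}$. For $\varepsilon\le1/4$, the number of cycles in Corollary 1.3, divided by $q$, therefore determines the optimal clustering cost within a factor $O(\log r)$.

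### 5.3 When Demands Have Different Sizes

Suppose that demand $i$ has size $b_i\le b_{\max}$ and must be either rejected or routed entirely on one path.

**Corollary 5.1** *Let $f$ be a fractional multiflow in a $K_{r,r}$-minor-free graph with $f_i\le b_i$ for all $i$. Then demands of total size at least $(1-3\varepsilon)|f|$ can be routed unsplittably with load at most $\ell_f+(2B/\varepsilon)\,b_{\max}$.*

**Proof:** Scale so that $b_{\max}=1$, and put $\rho=1+\varepsilon$. For $j\ge0$, class $j$ consists of the demands with $\rho^{-j-1}<b_i\le\rho^{-j}$. Divide the path weights of demand $i$ by $\rho b_i$, and apply Theorem 1.1 to each class. Each demand receives at most one path, on which we route its full size.

The load of class $j$ exceeds its original fractional load by at most $B\rho^{-j}$. These errors sum to at most $2B/\varepsilon$. Each class keeps at least a fraction $(1-\varepsilon)/\rho^2\ge1-3\varepsilon$ of its value. □

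### 5.4 Remarks

Excluding a minor is necessary. Andrews et al. [3] show that for every fixed congestion, there are unit-capacity instances whose fractional optimum exceeds the number of pairs routable with that congestion by an arbitrarily large factor. An additive error $B$ would give congestion $B+1$. Thus a minor-closed class admits the rounding of Theorem 1.1 if and only if it is not the class of all graphs.

The additive error cannot be zero, by the planar example of [15]. Corollary 1.2 also needs capacities $\Omega(1/\varepsilon)$, even in trees. Consider a star with three leaves, odd capacity $c$ on each edge, and an unbounded demand between every two leaves. Its fractional optimum is $3c/2$, and its integral optimum is $(3c-1)/2$.

## 6 Conclusion

In graphs that exclude a fixed minor, a constant amount of extra capacity on each edge lets an integral multiflow achieve almost the entire fractional value. For correlation clustering with integer weights and such a positive graph, counting erroneous cycles with a bounded denominator is almost as strong as the linear program.

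Several questions are not settled here. Our theorem preserves total value, and it does not handle demands with arbitrary profits. We do not know whether all demands can be routed with constant additive error, which would be the case $\varepsilon=0$. We treat only edge capacities, and our bound on $B$ is exponential in $r$. Finally, our algorithm starts from a fractional solution and needs an excluded minor, so it is not the combinatorial $O(\log n)$-approximation for general graphs proposed in [12].
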